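# A SHARP DIMENSION THRESHOLD FOR THE CONVERSE OF TWO LOCAL-GLOBAL PRINCIPLES IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a vector function with explicitly quasiconvex components, local minimizers and interior local maximizers are global minimizers. We ask whether explicit quasiconvexity can be replaced by another hypothesis on the components that affine functions satisfy. Suppose that the domain is closed, convex and $n$-dimensional, and that the first property is required for $p$ criteria and the second for $q$ criteria. If $p+q>n$, every continuous component with compact level sets must be explicitly quasiconvex in the interior of the domain. If $p+q\le n$, such components can be arbitrary smooth functions on a compact interior part of an affine subspace of dimension $n-\max\{p,q\}$, and this dimension is optimal. For $C^2$ functions on $\mathbb R^n$, with no assumption on level sets, explicit quasiconvexity is forced exactly when $p+q>n+1$ or $q\ge n$.

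*2020 Mathematics Subject Classification.* 90C29; 90C26; 26B25.

*Key words and phrases.* Multiobjective optimization; Explicit quasiconvexity; Local maximizer; Maximum principle.

## 1. Introduction

Much of the value of generalized convexity lies in turning local optimality into global optimality. Bagdasar and Popovici [3] proved two results of this kind, each for ideal, strong and weak optimality. A vector function with explicitly quasiconvex components has:

- the "*local min - global min*" property: its local minimizers are global minimizers;
- the "*local max - global min*" property: its local maximizers in the intrinsic core of the domain are global minimizers too.

The scalar cases appear in Ponstein [13] and in [2]. The two properties were later derived from a single principle for more general orderings [4].

Less is known about necessity. Elkin [6] showed that the first property characterizes explicit quasiconvexity among continuous functions already known to be quasiconvex. Without that assumption one is led to generalized arcwise-connected functions (Avriel and Zang [1]). If the domain may be replaced by any of its segments, necessity becomes a one-dimensional matter. Results of that type go back to Martos [12]; see also Fechner [7] for local maxima on an interval. The question of a vector form of Elkin's theorem is raised in [3, Section 4.4], where its direct componentwise form is disproved.

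Our purpose is to determine how many criteria are needed for the conclusions of [3] to force its hypothesis. Let $D\subseteq\mathbb R^n$ be convex with nonempty interior. Call a family of continuous functions on $D$ *$(p,q)$-admissible* if it contains the affine functions, all its $p$-tuples have the first property, and all its $q$-tuples have the second. We prove the following dichotomy.

- If $p+q>n$, every member with compact level sets is explicitly quasiconvex on $\operatorname{int}D$ (Theorem 3.5). Neither quasiconvexity nor differentiability is assumed.
- If $p+q\le n$ and $D$ is closed, the members with compact level sets of a single admissible family can realize *all* smooth functions on a given compact subset of $\operatorname{int}D$ lying in an affine subspace of dimension $n-\max\{p,q\}$ (Theorem 4.2). No larger dimension is possible (Proposition 4.3).

Thus, for such functions, the results of [3] with $m$ criteria have a converse exactly when $n\le 2m-1$. The two properties must be used together, since either one alone is compatible with nonquasiconvex components even for $n-1$ criteria.

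The proof uses the faces of the convex hull of a level set. The first property puts the faces of dimension less than $p$ into the level set, and the second fills those of dimension greater than $n-q$. The first step is inspired by the theory of tight sets, in particular by Kuiper's top-sets [11] and by the fact that a polyhedron with the two-piece property contains the edges of its convex hull (see Banchoff and Kühnel [5], also for higher-dimensional versions). For $p=q=2$, the change between dimensions three and four parallels Kuiper's nonconvex 3-sphere in $\mathbb R^4$ with the two-piece property [10].

Section 2 fixes the terminology. Section 3 proves the converse, together with a version without compactness (Theorem 3.7). Section 4 contains the constructions. In Section 5 we collect the exact thresholds and derive a vector counterpart of Elkin's theorem. Section 6 states what remains open.

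## 2. Preliminaries

### 2.1. Convex sets and generalized convexity

Throughout, $n,p,q$ are positive integers and $D\subseteq\mathbb R^n$ is convex with nonempty interior, so its intrinsic core is $\operatorname{int}D$. We write $|\cdot|$ for the Euclidean norm, $]x,y[$ for an open segment, and $\operatorname{ri}F$ and $\operatorname{rbd}F$ for the relative interior and boundary of a convex set $F$.

Let $K$ be nonempty and compact, and let $C=\operatorname{conv}K$. We use two standard facts about the nonempty faces of $C$, all of which are compact and convex (Rockafellar [14, Sections 11 and 18]).

**(F1)** The faces of dimension zero lie in $K$. The relative boundary of any other face is a union of faces of smaller dimension.

**(F2)** For every face $F$ there is a chain $F=F_0\subset\dots\subset F_s=C$ in which each set is an exposed face of the next. Indeed, a proper face lies in a proper exposed face, and this step can be repeated.

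The *level sets* of $g:D\to\mathbb R$ are the sets $D_g^{\le}(c)=\{x\in D\mid g(x)\le c\}$. The function $g$ is *quasiconvex* if they are convex. It is *explicitly quasiconvex* if, in addition, $g(x')<g(x'')$ implies $g<g(x'')$ on $]x',x''[$. A continuous function on $D$ that is quasiconvex on $\operatorname{int}D$ is quasiconvex on $D$.

### 2.2. Local-global properties

For $u,v\in\mathbb R^m$, the relations $u\le v$ and $u<v$ are componentwise, and $u\lneq v$ means $u\le v$, $u\ne v$. A point $x^0\in D$ is a global minimizer of $f:D\to\mathbb R^m$

- in the *ideal* sense if $f(x^0)\le f(x)$ for all $x\in D$;
- in the *strong* sense if no $x\in D$ satisfies $f(x)\lneq f(x^0)$;
- in the *weak* sense if no $x\in D$ satisfies $f(x)<f(x^0)$.

Each notion implies the next. Local minimizers are defined by restricting $x$ to a neighborhood of $x^0$, and the maximizers of $f$ are the minimizers of $-f$.

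In each of the three senses, $f$ has the *min property* if every local minimizer is a global minimizer. It has the *max property* if every local maximizer in $\operatorname{int}D$ is a global minimizer.

**Proposition 2.1** ([3, Lemmas 4.4, 4.11, 4.16 and Theorems 4.6, 4.12, 4.17]). *A vector function with explicitly quasiconvex components has the min property and the max property in all three senses.*

A family $\mathcal F$ of continuous real functions on $D$ is *$(p,q)$-admissible* if it contains all affine functions and, in all three senses, every $f\in\mathcal F^p$ has the min property and every $f\in\mathcal F^q$ has the max property.

**Remark 2.2.** Optimality of $x^0$ depends only on the signs of the differences $f_i(x)-f_i(x^0)$. For a linear fractional $f_i$ with positive denominator, this sign is that of an affine function vanishing at $x^0$. Hence all such functions can be added to any admissible family.

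The converse needs much less than admissibility. For a linear map $L:\mathbb R^n\to\mathbb R^k$, consider $(g,L):D\to\mathbb R^{k+1}$, understood as $g$ when $k=0$. We introduce two conditions on $g$.

$(\min_p)$ Whenever $0\le k<p$, every strong local minimizer of any such $(g,L)$ is a weak global minimizer.

$(\max_q)$ Whenever $0\le k<q$, every strong local maximizer in $\operatorname{int}D$ of any such $(g,L)$ is a weak global minimizer.

These conditions, like admissibility, are invariant under affine changes of coordinates.

**Lemma 2.3.** *Fix either the strong or the weak sense. If $(g,L)$ has the min property for every linear $L:\mathbb R^n\to\mathbb R^{p-1}$, then $g$ satisfies $(\min_p)$. The analogous statement holds for the max property and $(\max_q)$. In particular, the members of a $(p,q)$-admissible family satisfy both conditions.*

*Proof.* In the strong case, append zero components to $L$. In the weak case with $k\ge1$, repeat a component of $L$. These operations do not change the respective notions of optimality.

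It remains to treat the weak case with $k=0<p-1$. Suppose that $x^0$ is a local minimizer of $g$ and $g(x')<g(x^0)$. Choose $L$ with $p-1$ components and $Lx'<Lx^0$. Then $x^0$ is a weak local minimizer of $(g,L)$ but not a weak global minimizer, a contradiction. The argument for maximizers is the same. □

**Lemma 2.4.** *A continuous quasiconvex function satisfying $(\max_1)$ is explicitly quasiconvex on $\operatorname{int}D$.*

*Proof.* Let $x',x''\in\operatorname{int}D$ satisfy $g(x')<g(x'')$, and let $x=(1-t)x'+tx''$ with $0<t<1$. We have $g<g(x'')$ on an open neighborhood $V\subseteq D$ of $x'$. Hence $g\le g(x'')$ on the neighborhood $(1-t)V+tx''$ of $x$. If $g(x)=g(x'')$, then $x$ is a local maximizer but not a global minimizer, contrary to $(\max_1)$. □

## 3. Necessity of explicit quasiconvexity

In this section $g:D\to\mathbb R$ is continuous.

### 3.1. Extrema along affine subspaces

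A maximizer of $g$ along an affine subspace of codimension $k$ need not be a vector local maximizer for any $k$ linear criteria. However, a small translation of the subspace produces one.

**Lemma 3.1.** *Let $F\subseteq\operatorname{int}D$ be compact and convex, with $\dim F=n-k\ge1$ and*
$$\max_F g>\max_{\operatorname{rbd}F}g.$$
*Put $S=\operatorname{span}(F-F)$. For every $r>0$ there are*

- *a vector $y\in S^\perp$ with $|y|<r$ and $F+y\subseteq\operatorname{int}D$,*
- *a maximizer $x^0$ of $g$ on $F+y$,*
- *a surjective linear map $L:\mathbb R^n\to\mathbb R^j$ vanishing on $S$, with $j\in\{0,k\}$,*

*such that $x^0$ is a strong local maximizer of $(g,L)$.*

*Proof.* Decrease $r$ so that, for $y\in S^\perp$ with $|y|\le r$, we have $F+y\subseteq\operatorname{int}D$ and
$$\varphi(y):=\max_{F+y}g>\max_{\operatorname{rbd}F+y}g.$$
The function $\varphi$ is continuous. For $|y|<r$, all maximizers of $g$ on $F+y$ lie in the open set
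$$O=\operatorname{ri}F+\{y'\in S^\perp\mid |y'|<r\}.$$
If $\varphi$ has a local maximum at $0$, which includes the case $k=0$, then any maximizer on $F$ is a local maximizer of $g$. We take $y=0$ and $j=0$.

Otherwise, choose $y^1$ with $|y^1|<r$ and $\varphi(y^1)>\varphi(0)$. Let $y$ have least norm among the points where $\varphi\ge\varphi(y^1)$. Then $0<|y|<r$, and $\varphi(y')<\varphi(y)$ whenever $|y'|<|y|$. Take a basis $e_1,\dots,e_k$ of $S^\perp$ with $\langle e_i,y\rangle<0$ for all $i$, and define
$$L\Big(s+\sum t_ie_i\Big)=(t_1,\dots,t_k),\qquad s\in S.$$

Let $x^0$ maximize $g$ on $F+y$. Consider $x\in O$ close to $x^0$ with $t:=Lx-Lx^0\ge0$. Then $x\in F+y'$, where $y'=y+\sum t_ie_i$. If $t=0$, then $g(x)\le g(x^0)$. If $t\ne0$, then
$$|y'|^2-|y|^2=2\sum t_i\langle e_i,y\rangle+\Big|\sum t_ie_i\Big|^2<0,$$
so $g(x)\le\varphi(y')<g(x^0)$. In neither case is $(g,L)(x^0)\lneq(g,L)(x)$. □

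**Proposition 3.2.** *Let $F\subseteq D$ be compact and convex, with $\dim F\ge1$.*

1° *If $g$ satisfies $(\max_q)$ and $\dim F>n-q$, then $\max_Fg=\max_{\operatorname{rbd}F}g$.*

2° *Suppose that $g$ satisfies $(\min_p)$, $\dim F>n-p$ and $F\subseteq\operatorname{int}D$. If $\min_Fg<\min_{\operatorname{rbd}F}g$, then $g\ge\min_Fg$ on $\operatorname{aff}F\cap\operatorname{int}D$.*

*Proof.* We begin with an observation. Suppose that $L$ is surjective and
$$z\in\operatorname{int}D,\qquad Lz=Lx^0,\qquad g(z)<g(x^0).\tag{3.1}$$
Then $x^0$ is not a weak global minimizer of $(g,L)$, as one sees by moving $z$ slightly in a direction that decreases all components of $L$.

1° Suppose that $\max_Fg>\max_{\operatorname{rbd}F}g$. This inequality persists under a slight contraction of $F$ towards an interior point of $D$, so we may assume $F\subseteq\operatorname{int}D$. Fix $x'\in\operatorname{rbd}F$ and apply Lemma 3.1. For small $r$, the point $z=x'+y$ satisfies (3.1). Since $j\le n-\dim F<q$, this contradicts $(\max_q)$.

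2° Suppose that $x'\in\operatorname{aff}F\cap\operatorname{int}D$ and $g(x')<\min_Fg$. Lemma 3.1, applied to $-g$, gives a strong local minimizer $x^0$ of $(g,-L)$ with $g(x^0)=\min_{F+y}g$. For small $r$, the point $z=x'+y$ satisfies (3.1) for $-L$. This contradicts $(\min_p)$. □

### 3.2. Faces of small dimension

**Lemma 3.3.** *Let $g$ satisfy $(\min_p)$. Let $\psi=\max\{a_1,\dots,a_k\}$, where the $a_i$ are affine and $1\le k<p$. If $x^*$ is a local minimizer of $\psi$ on $K=D_g^\le(c)$, then $\psi(x^*)\le\psi(x')$ for every $x'\in D$ with $g(x')<c$.*

*Proof.* Suppose that $g(x')<c$ and $\psi(x')<\mu:=\psi(x^*)$. Choose an open neighborhood $V$ of $x^*$ with $\psi\ge\mu$ on $K\cap V$, and put
$$N=\{x\in K\cap V\mid\psi(x)=\mu\}.$$
We have $g=c$ on $N$. Indeed, if $x\in N$ and $g(x)<c$, then the points of $]x,x'[$ near $x$ lie in $K\cap V$, whereas $\psi<\mu$ at these points by convexity.

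For $x\in N$ let $I(x)=\{i\mid a_i(x)=\mu\}$. Choose $x^0\in N$ for which $I=I(x^0)$ has the fewest elements. Let $L$ consist of the linear parts of the $a_i$ with $i\in I$.

Take $x\in D\cap V$ so close to $x^0$ that $a_i(x)<\mu$ for $i\notin I$. If $(g,L)(x)\le(g,L)(x^0)$, then $x\in K$ and $\psi(x)\le\mu$. Thus $x\in N$ and $I(x)\subseteq I$. Minimality gives $I(x)=I$, whence $(g,L)(x)=(g,L)(x^0)$.

So $x^0$ is a strong local minimizer of $(g,L)$. But $(g,L)(x')<(g,L)(x^0)$, contrary to $(\min_p)$. □

**Proposition 3.4.** *Suppose that $g$ has compact level sets and satisfies $(\min_p)$. Every nonempty level set $K=D_g^\le(c)$ contains all faces of $\operatorname{conv}K$ of dimension less than $p$.*

*Proof.* We use induction on the dimension $k$ of a face $F$. The case $k=0$ follows from (F1). Let $1\le k<p$. By induction, $\operatorname{rbd}F\subseteq K$. Suppose that some point of $\operatorname{ri}F$ is not in $K$, and take it as the origin.

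A line through $0$ in $\operatorname{span}F$ meets $\operatorname{rbd}F$ in two points $x^+,x^-\in K$. Choose a linear functional $w$ with $w(x^-)<0<w(x^+)$, and set
$$Z=\{x\in K\mid w(x)=0\},\qquad K^\pm=\{x\in K\mid\pm w(x)\ge0\}.$$

*Step 1. There is a maximum $\psi_1$ of $k$ linear functionals with $\psi_1(x^\pm)=0$ and $\psi_1>0$ on $Z$.*

Choose linear functionals $\ell_1,\dots,\ell_{k-1}$ whose common kernel meets $\operatorname{span}F$ exactly in our line. Put $\ell_k=-\sum_{i<k}\ell_i$, which is zero if $k=1$. On $\operatorname{span}F$, the function $\max_i\ell_i$ is nonnegative and vanishes exactly on the line. Since $0\notin K$, it is positive on $Z\cap F$.

Take a chain as in (F2). For each $i\ge1$ there is a linear functional $\nu_i$, nonnegative on $F_i$, whose zero set in $F_i$ is $F_{i-1}$. Suppose that a continuous function $\rho$ is positive on $Z\cap F_{i-1}$. Then $\nu_i$ is positive on the compact set $\{x\in Z\cap F_i\mid\rho(x)\le0\}$. Hence $\rho+T\nu_i>0$ on $Z\cap F_i$ for large $T$.

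Moving up the chain, we find a linear functional $\nu$ vanishing on $F$ such that $\psi_1=\max_i(\ell_i+\nu)$ is positive on $Z$.

*Step 2. A perturbation produces a local minimizer that is not global.*

After changing the sign of $w$ and interchanging $x^\pm$ if necessary, we may assume that $\min_{K^-}\psi_1\le\min_{K^+}\psi_1$. Let $x'$ minimize $\psi_1$ on $K^-$. Since $\psi_1(x')\le0$, we have $w(x')<0$. For small $\varepsilon>0$, the function $\psi=\psi_1+\varepsilon w$ therefore satisfies
$$\psi>\psi(x')\ \text{ on }K^+,\qquad \psi>\psi(x^+)\ \text{ on }Z.\tag{3.2}$$

These inequalities persist when $K$ is replaced, in the definitions of $K^+$ and $Z$, by $K'=D_g^\le(c')$ for some $c'>c$. Indeed, the sets on which they fail are compact and decrease to the empty set as $c'\downarrow c$.

Let $x^*$ minimize $\psi$ on $\{x\in K'\mid w(x)\ge0\}$. The second inequality in (3.2) gives $w(x^*)>0$, so $x^*$ is a local minimizer of $\psi$ on $K'$. The first gives $\psi(x^*)>\psi(x')$, although $g(x')\le c<c'$. As $\psi$ is a maximum of $k$ linear functionals, this contradicts Lemma 3.3. □

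### 3.3. The converse theorem

**Theorem 3.5.** *Let $p+q>n$, and let $g:D\to\mathbb R$ be continuous with compact level sets. Then 1°, 2° and 3° are equivalent.*

1° *$g$ is explicitly quasiconvex on $\operatorname{int}D$.*

2° *For every linear map $L$, with any number of components, $(g,L)$ has the min property and the max property in the weak sense.*

3° *$g$ satisfies $(\min_p)$ and $(\max_q)$.*

*Proof.* 1° ⇒ 2°. Suppose that $(g,L)(x')<(g,L)(x^0)$. By continuity we may take $x'\in\operatorname{int}D$, so that $]x',x^0[\,\subseteq\operatorname{int}D$. Given $x\in\,]x',x^0[$, choose $x''\in\,]x,x^0[$. If $g(x'')\le g(x')$, then $g(x)\le g(x')<g(x^0)$. Otherwise $g(x)<g(x'')\le g(x^0)$, since $g$ is quasiconvex on $D$.

Thus $(g,L)(x)<(g,L)(x^0)$, and $x^0$ is not a weak local minimizer. If $x^0\in\operatorname{int}D$, it is not a weak local maximizer either, by Proposition 2.1 applied on $\operatorname{int}D$.

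2° ⇒ 3°. Strong local optimality implies weak local optimality.

3° ⇒ 1°. Let $K=D_g^\le(c)$ be nonempty. We show by induction on the dimension that every face $F$ of $\operatorname{conv}K$ lies in $K$. For $\dim F<p$ this is Proposition 3.4. Otherwise
$$\dim F\ge p>n-q.$$
By induction $g\le c$ on $\operatorname{rbd}F$, so Proposition 3.2 (1°) gives $g\le c$ on $F$.

Taking $F=\operatorname{conv}K$ shows that $K$ is convex. Hence $g$ is quasiconvex, and Lemma 2.4 applies. □

**Example 3.6.** In 1°, the interior cannot be replaced by $D$. Let $g(s,t)=s-\sqrt{s^2+t}$ on $D=[-1,1]\times[0,1]$. In the interior $g<0$, and for $c<0$ the difference $g-c$ has the sign of the affine function $c^2-2cs-t$. So 1° holds. However, $g(s,0)=2\min\{s,0\}$ is not explicitly quasiconvex.

### 3.4. Functions with arbitrary level sets

For $C^2$ functions, one more criterion replaces compactness. The proof uses a classical flatness argument for functions whose Hessian has constant rank (see Hartman and Nirenberg [8]).

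**Theorem 3.7.** *A continuous function $g:D\to\mathbb R$ is explicitly quasiconvex on $\operatorname{int}D$ in each of the following cases.*

1° *$q\ge n$ and $g$ satisfies $(\max_q)$.*

2° *$p+q>n+1$, $g$ is $C^2$ on $\operatorname{int}D$, and $g$ satisfies $(\min_p)$ and $(\max_q)$.*

*Proof.* By Lemma 2.4, it suffices to prove quasiconvexity on $\operatorname{int}D$. In case 1°, apply Proposition 3.2 (1°) to segments.

In case 2° we may thus assume $n\ge2$. Suppose that, on some segment in $\operatorname{int}D$, the function $g$ exceeds its values at both endpoints. The mean value theorem gives a point $x^0$ of the segment and an endpoint $x'$ with
$$g(x')<g(x^0),\qquad\langle\nabla g(x^0),x'-x^0\rangle>0.\tag{3.3}$$

By the implicit function theorem, there are coordinates $(\xi,\tau)\in\mathbb R^{n-1}\times\mathbb R$ in which $g-g(x^0)$ has, near $x^0$, the sign of $\tau+u(\xi)$ for a $C^2$ function $u$. The rank of $\nabla^2u$ is locally constant on a dense open set, and (3.3) persists under small changes of $x^0$. Moving $x^0$ along the level surface, we may assume that this rank is constant nearby. After a translation and a shear, $x^0=0$, $u(0)=0$ and $\nabla u(0)=0$.

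Let $E_-$, $E_0$, $E_+$ be the sums of the eigenspaces of $\nabla^2u(0)$ for the negative, zero and positive eigenvalues. By the constant rank theorem, $\nabla u$ maps a suitable neighborhood of $0$ onto a $C^1$ submanifold $\Sigma$. Its zero fiber there is a connected submanifold with tangent spaces $\ker\nabla^2u(\xi)$. Along this fiber, the symmetry of the Hessian gives
$$\ker\nabla^2u(\xi)=(\operatorname{im}\nabla^2u(\xi))^\perp=(T_0\Sigma)^\perp=E_0.$$
The fiber is therefore an open subset of $E_0$, so $u$ and $\nabla u$ vanish on $E_0$ near $0$.

Near $0$, the Hessian stays positive definite on $E_+$ and negative definite on $E_-$. Put $S_\pm=(E_0+E_\pm)\times\{0\}$. It follows that, near $0$,
$$g\ge g(0)\ \text{ on }S_+,\qquad g\le g(0)\ \text{ on }S_-.$$
The codimensions of $S_+$ and $S_-$ have sum at most $n+1<p+q$. So either $\operatorname{codim}S_+<p$ or $\operatorname{codim}S_-<q$. Let $S$ be a subspace for which the corresponding inequality holds, and let $k$ be its codimension.

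The vector $\nabla g(0)$ is orthogonal to $S$, and $\langle\nabla g(0),x'\rangle>0$. In a complement of $S$ containing $x'$, choose a basis $e_1,\dots,e_k$ with sum $x'$, all of whose vectors are so close to $x'/k$ that $\langle\nabla g(0),e_i\rangle>0$. Define
$$L\Big(s+\sum t_ie_i\Big)=-(t_1,\dots,t_k),\qquad s\in S.$$
For $x=s+\sum t_ie_i$ near $0$, we have $g(x)>g(s)$ if $Lx\lneq0$, and $g(x)<g(s)$ if $0\lneq Lx$.

Thus $0$ is a strong local minimizer of $(g,L)$ when $S=S_+$, and a strong local maximizer when $S=S_-$. Since $(g,L)(x')<(g,L)(0)$, this contradicts $(\min_p)$ or $(\max_q)$, respectively. □

## 4. Admissible families with nonquasiconvex members

We shall use twice the following fact. Given $k\ge1$ linear functionals on a $k$-dimensional space, there is a nonzero vector at which all are nonnegative. To find it, annihilate $k-1$ of them and then choose the sign.

### 4.1. The max property

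**Proposition 4.1.** *Let $Y\subseteq\mathbb R^n$ be a subspace of dimension $q$, and let $f:D\to\mathbb R^q$ be continuous. Suppose that each component is either explicitly quasiconvex or strictly convex on every segment of $D$ parallel to $Y$. Then $f$ has the max property in all three senses.*

*Proof.* Let $I$ index the components of the second kind. By Proposition 2.1 we may assume $I\ne\emptyset$. Fix $x^0\in\operatorname{int}D$. For every $i$, the set
$$\{e\in Y\mid x^0+e\in\operatorname{int}D,\ f_i(x^0+e)<f_i(x^0)\}$$
is convex, open in $Y$, and does not contain $0$. Hence some linear functional $\ell_i$ on $Y$ is negative on it.

Choose $e\in Y\setminus\{0\}$ with $\ell_i(e)\ge0$ for all $i$. For all small $\tau>0$, the point $z=x^0+\tau e$ satisfies $f(z)\ge f(x^0)$. For $i\in I$ the inequality is strict, since equality would give a smaller value at $x^0+\tau e/2$. So $x^0$ is neither a strong nor an ideal local maximizer.

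Now suppose that $f(x')<f(x^0)$ for some $x'\in D$. Put $z'=z+t(z-x')$ with $t>0$ small. For $i\in I$, continuity gives $f_i(z')>f_i(x^0)$. For $i\notin I$, we have $f_i(x')<f_i(z)$ and $z\in\,]x',z'[$, so explicit quasiconvexity gives $f_i(z')>f_i(z)\ge f_i(x^0)$. Hence $x^0$ is not a weak local maximizer. □

### 4.2. Prescribed restrictions

To obtain the min property, we shall verify the following condition.

**(C)** For all $x^0,x'\in D$ and every open neighborhood $V$ of $x^0$, there are $x\in D\cap V$ and $t\in\,]0,1[$ with
$$f(x)\le(1-t)f(x^0)+tf(x').$$

Under (C), each of the relations $f(x^0)\not\le f(x')$, $f(x')\lneq f(x^0)$ and $f(x')<f(x^0)$ passes from $x'$ to $x$. So (C) implies the min property in all three senses.

**Theorem 4.2.** *Let $D$ be closed and $p+q\le n$. Let $A$ be an affine subspace of dimension $d=n-\max\{p,q\}$, and let $B\subseteq A\cap\operatorname{int}D$ be nonempty and compact. There is a $(p,q)$-admissible family $\mathcal F$ of $C^\infty$ functions on $D$ such that every $h\in C^\infty(A)$ agrees on $B$ with a member of $\mathcal F$ having compact level sets.*

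*Proof. Step 1. Two transversal subspaces.* Put $r=\max\{p,q\}$ and $k=\min\{p,q\}\le d$. Use coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^r$ in which $A=\mathbb R^d\times\{0\}$, and identify $A$ with $\mathbb R^d$. By enlarging $B$ within $A\cap\operatorname{int}D$, we may assume that it is a polytope.

For $\lambda>0$, define $Jv=\lambda(v_1,\dots,v_k,0,\dots,0)\in\mathbb R^d$ and
$$Px=(u-Jv,\,v_{p+1},\dots,v_r),\qquad Qx=(u+Jv,\,v_{q+1},\dots,v_r).$$
The subspaces $X=\ker P$ and $Y=\ker Q$ have dimensions $p$ and $q$, and $X\cap Y=\{0\}$.

If $(u,v)\in B_0:=(B+X)\cap(B+Y)$, then $v_i=0$ for $i>k$ and $u\pm Jv\in B$. Consequently $u\in B$ and $2\lambda|v|\le\operatorname{diam}B$. Fix $\lambda$ so large that the compact set $B_0\supseteq B$ lies in $\operatorname{int}D$.

Choose a convex $C^\infty$ function $\chi$ on $\mathbb R$ with
$$\chi(t)=0\ \ (t\le0),\qquad\chi'(t)>0\ \ (t>0),\qquad\chi(t)=t-1\ \ (t\ge2).$$
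In particular, $0\le\chi'\le1$. Describe the polyhedron $B+X$ by finitely many affine inequalities $a_i\le0$, and put $\alpha=\sum\chi\circ a_i$. This function is smooth, convex, nonnegative and constant along $X$, and its zero set is $B+X$. Define $\beta$ in the same way for $B+Y$.

The convex function $\alpha+\beta$ has the nonempty compact zero set $B_0$, so all its level sets are compact. We may therefore fix $\delta>0$ with
$$U:=\{x\in\mathbb R^n\mid\alpha(x)+\beta(x)\le\delta\}\subseteq\operatorname{int}D.$$
Finally, take $R>\max_U|x|^2$ and put $\kappa(x)=\chi(|x|^2-R)$. This convex function vanishes near $U$ and tends to infinity with $|x|$.

*Step 2. The family.* Let $\mathcal F$ consist of the affine functions and of the restrictions to $D$ of all functions
$$g=\Gamma+\chi\circ\theta,\tag{4.1}$$
where $\Gamma,\theta\in C^\infty(\mathbb R^n)$ satisfy:

a) $\Gamma$ is convex with bounded level sets, and $\Gamma-\kappa$ is constant along $X$;

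b) $\theta<0$ outside $U$, and the Hessian of $\theta$ is everywhere negative definite on $X$;

c) the Hessians of $\Gamma$ and $\Gamma+\theta$ are everywhere positive definite on $Y$.

Since $g\ge\Gamma$ and $D$ is closed, every function (4.1) has compact level sets.

*Step 3. The max property.* Along any line parallel to $Y$, a function (4.1) has second derivative
$$(1-\chi'(\theta))\,\Gamma''+\chi'(\theta)\,(\Gamma+\theta)''+\chi''(\theta)\,(\theta')^2>0.$$
Thus Proposition 4.1 applies to every $f\in\mathcal F^q$.

*Step 4. The min property.* Let $f\in\mathcal F^p$, with $f_i=\Gamma_i+\chi\circ\theta_i$ for $i\in I$ and $f_i$ affine otherwise. Fix $x^0,x',V$ as in (C). We first find $z\in D\cap V$ such that
$$\begin{aligned}&f_i(z)\le f_i(x^0)&&(i\notin I),\\ &\Gamma_i(z)=\Gamma_i(x^0),\quad\theta_i(z)<\max\{0,\theta_i(x^0)\}&&(i\in I).\end{aligned}\tag{4.2}$$

If $x^0\notin U$, take $z=x^0$. If $x^0\in U$, consider the $p$ derivatives at $x^0$ of the functions $\theta_i$ ($i\in I$) and $f_i$ ($i\notin I$). Since $\dim X=p$, all of them are nonpositive at some $e\in X\setminus\{0\}$. For small $\tau>0$, the point $z=x^0+\tau e$ lies in $D\cap V$, and $\kappa(z)=\kappa(x^0)=0$. Conditions a) and b) now give (4.2).

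Put $x=(1-t)z+tx'$ with $t>0$ small. The inequality in (C) is clear for the affine components. If $i\in I$ and $\theta_i(z)<0$, then $\theta_i(x)<0$, and
$$f_i(x)=\Gamma_i(x)\le(1-t)\Gamma_i(x^0)+t\Gamma_i(x')\le(1-t)f_i(x^0)+tf_i(x').$$
In the remaining case, $0\le\theta_i(z)<\theta_i(x^0)$. Then $f_i(z)<f_i(x^0)$, and the inequality follows by continuity. So (C) holds, and $\mathcal F$ is admissible.

*Step 5. The restrictions.* Let $h\in C^\infty(\mathbb R^d)$. Without changing $h$ on $B$, we may assume that it has compact support. Choose $M>0$ with $2M>\sup\|\nabla^2h\|$, and set
$$\sigma(x)=h(u+Jv)-M|Qx|^2.$$
This function is bounded above. It has the form $H\circ Q$, where $H$ has negative definite Hessian. Hence $\sigma$ is constant along $Y$, and its Hessian is negative definite on $X$, because $Q$ is injective on $X$.

Choose $b$ with $\sigma+b\ge2$ on $B$, and then $T>0$ with $T\delta>b+\sup\sigma$. Define
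$$\theta=\sigma+b-T(\alpha+\beta),\qquad\Gamma=M|Px|^2+T\alpha+\kappa-b+1.$$
Conditions a) and b) hold by construction. Condition c) holds because $P$ is injective on $Y$ and
$$\Gamma+\theta=M|Px|^2+\kappa+1+(\sigma-T\beta),$$
where the last term is constant along $Y$.

On $B$ we have $\alpha=\beta=\kappa=0$, $|Px|=|Qx|=|u|$ and $\theta\ge2$. Therefore $g=\Gamma+\theta-1=h$ on $B$. □

**Proposition 4.3.** *The conclusion of Theorem 4.2 fails if $\dim A>n-\max\{p,q\}$ and $B$ has nonempty interior in $A$.*

*Proof.* Apply Lemma 2.3 and Proposition 3.2, with $F\subseteq B$ a small ball of $A$. If $\dim A>n-q$, no function $h$ with a strict local maximum at an interior point of $B$ can occur. If $\dim A>n-p$, no $h$ can occur that has such a strict local minimum and takes a smaller value elsewhere on $B$. □

**Remark 4.4.** Admissible families are required to contain the affine functions, but not all convex ones. This distinction is needed in Theorem 4.2 when $p\ge2$.

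Indeed, let $g$ be continuous, with compact level sets, one of which, $K$, is not convex. After a translation, there are $x^\pm\in K$ with $0\in\,]x^-,x^+[\,\setminus K$. Carry out Step 2 of Proposition 3.4 with $\psi_1$ equal to the distance from the line through $x^\pm$. This gives a convex $\psi$, a level $c'$ and points $x^*,x'$. As in Lemma 3.3, $g=c'$ at all points of $K'$ near $x^*$ where $\psi=\psi(x^*)$. Hence $x^*$ is a strong local minimizer of $(g,\psi)$, although $(g,\psi)(x')<(g,\psi)(x^*)$.

### 4.3. Polynomial examples

**Example 4.5.** Let $p+q\le n$. On $D=\mathbb R^p\times\mathbb R^{n-p}$, consider
$$g(u,v)=(|u|^2+1-v_1)^2+|v|^2.$$
This quartic has compact level sets and a single critical point. It is not quasiconvex, since it equals $(|u|^2-1)^2+4$ when $v=(2,0,\dots,0)$. Nevertheless, $g$ and the affine functions form a $(p,q)$-admissible family.

The max property follows from Proposition 4.1, because $g$ is strictly convex in $v$. For the min property we use a device familiar from trust-region problems (see, e.g., Jeyakumar and Li [9]).

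It suffices to consider a $p$-tuple containing $g$. It has at most $p-1$ affine components, so all of them are constant along some unit vector $(e,0)$. Given $x^0=(u^0,v^0)$ and $x'=(u',v')$, put $(u_t,v_t)=(1-t)x^0+tx'$. The equation
$$|u_t+\tau e|^2=(1-t)|u^0|^2+t|u'|^2$$
is equivalent to $\tau^2+2\tau\langle u_t,e\rangle=t(1-t)|u'-u^0|^2$. It has a real root with $|\tau|\le\sqrt t\,|u'-u^0|$. Since $g$ is a convex function of $(|u|^2,v)$, the point $x=(u_t+\tau e,v_t)$ satisfies (C) for small $t$.

**Example 4.6.** Let $p+q=n+1$ and $q<n$, so that $p\ge2$. On $D=\mathbb R^{p-1}\times\mathbb R^{q-1}\times\mathbb R$, the function
$$g(u,v,s)=s-|u|^2+|v|^2$$
is not quasiconvex. Again, $g$ and the affine functions form a $(p,q)$-admissible family.

Any $p-1$ affine functions are constant along some nonzero direction $(u,0,s)$. In this direction $g$ is either strictly concave or nonconstant affine. So, arbitrarily near any $x^0$, there is a point $z$ with the same affine values and $g(z)<g(x^0)$. Moving $z$ slightly towards $x'$ gives (C).

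Similarly, for $q-1$ affine functions, a direction $(0,v,s)$ gives nearby points $z$ with the same affine values and $g(z)>g(x^0)$. The max property then follows as in Proposition 4.1.

## 5. Applications

We can now state exactly when the componentwise hypothesis of Proposition 2.1 is forced.

**Theorem 5.1.**

1° *Let $D$ be closed. All members with compact level sets of all $(p,q)$-admissible families are explicitly quasiconvex on $\operatorname{int}D$ if and only if $p+q>n$.*

2° *Let $D=\mathbb R^n$. All $C^2$ members of all $(p,q)$-admissible families are explicitly quasiconvex if and only if $p+q>n+1$ or $q\ge n$.*

3° *One can add a continuous nonquasiconvex function to the family of all continuous explicitly quasiconvex functions on $D$, keeping the max property of all $q$-tuples in all three senses, if and only if $q<n$.*

*Proof.* For 1°, sufficiency follows from Lemma 2.3 and Theorem 3.5. For necessity, apply Theorem 4.2 with $B$ a segment and $h$ not quasiconvex on it.

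Assertion 2° follows from Lemma 2.3, Theorem 3.7 and Examples 4.5 and 4.6.

In 3°, Lemma 2.3 and Theorem 3.7 (1°) exclude $q\ge n$. For $q<n$, Proposition 4.1 allows us to add $|v|^2-|u|^2$, where $(u,v)\in\mathbb R^{n-q}\times\mathbb R^q$. □

For coercive criteria, we also obtain an answer to the question in [3, Section 4.4]. Unlike Elkin's theorem, it does not presuppose quasiconvexity.

**Corollary 5.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ have continuous components with bounded level sets, and fix either strong or weak optimality. If $n\le2m-1$, then 1° and 2° are equivalent.*

1° *Every component of $f$ is explicitly quasiconvex.*

2° *Every function obtained from $f$ by replacing any set of components by linear functionals has the min property and the max property.*

*Whenever $n\ge2m$, the implication 2° ⇒ 1° fails, even for quartic polynomials.*

*Proof.* Proposition 2.1 gives 1° ⇒ 2°. For the converse, replace all components but one, and apply Lemma 2.3 and Theorem 3.5 with $p=q=m$. If $n\ge2m$, take $f=(g,\dots,g)$ with $g$ from Example 4.5. □

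## 6. Conclusions

The two extremal properties of [3] control complementary ranges of dimensions in the convex hull of a compact level set. When these ranges cover all dimensions, a continuous criterion must be explicitly quasiconvex in the interior of its domain. On a closed domain, a single uncovered dimension already permits arbitrary smooth behavior on compact interior parts of an affine subspace of dimension $n-\max\{p,q\}$. For bicriteria problems with compact level sets, the converse thus holds up to three variables and fails from four variables on.

Two questions are not settled here. The first is whether Theorem 3.7 (2°) holds for merely continuous functions. The second is whether every continuous function $h$ can be prescribed in Theorem 4.2 if the members of the family need only be continuous.
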